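# A Multiplier-Free Proof of Mastroeni's Theorem on the Minty Vector Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mastroeni's theorem relating the Minty and Stampacchia Vector Variational Inequalities is proved directly from the definitions, for an operator which need only be continuous at the point considered. For the Pareto cone, under a regularity condition and with differentiable constraints which are quasiconcave when active, a Minty solution is a Stampacchia solution. For an open convex cone other than the whole space, under convexity assumptions, the two notions are equivalent, and no Slater condition is needed. Two examples show that a sign in the original statement must be corrected and that the whole space must be excluded as an ordering cone.

**Key Words.** Vector Variational Inequalities, Minty's lemma, regularity conditions, feasible directions.

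## 1 Introduction

Giannessi [4] observed that a solution of the Minty Vector Variational Inequality (for short, $MVVI$) may fail to solve the Stampacchia one (for short, $VVI$), even for an affine monotone operator on an interval. Mastroeni [7, Theorem 1] gave a regularity condition which restores this implication for the Pareto cone, and convexity conditions which make the two problems equivalent for an open cone.

The proof in [7], the only one known to us, converts the inequalities into Vector Optimization Problems. For the Pareto cone it uses the Kuhn–Tucker conditions, together with Maeda's theorem [5] on the positivity of the multipliers. For an open cone it uses, for each of the two problems, the necessity and sufficiency of those conditions under a Slater assumption. Here we need no auxiliary problem, multiplier, separation theorem or theorem of the alternative. From a point which violates one inequality we write down a point which violates the other.

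The devices employed are classical. Moving towards the candidate solution along a segment is Minty's argument [8], which was carried over to weak vector inequalities in [2, 4]. Nonsmooth, set-valued and Riemannian developments can be found in [1, 3, 9]. Our Lemma 1, and with it the implication from $MVVI$ to $VVI$ for an open cone, is this known argument; the converse is the usual gradient inequality of convex analysis. Tilting a direction in order to make inequalities strict is familiar from the Mangasarian–Fromovitz condition [6]. Our contribution is to notice that one such tilt makes Minty's argument work for the Pareto cone, so that the Lagrangian theory can be dropped from the whole theorem.

Sect. 2 states the problems and the assumptions. Sect. 3 contains the proof, which invokes no result from the literature. Sect. 4 justifies two amendments to the printed statement of [7].

We fix the notation. The interior and closure of a set $M$ are written $\operatorname{int}M$ and $\operatorname{cl}M$, and $\langle\cdot,\cdot\rangle$ is the scalar product. A *convex cone* is a nonempty set closed under sums and under multiplication by positive numbers; it need not contain $0$. Given a convex cone $D$, a map $h$ is a *$D$–function* on a convex set $M$ iff

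$$h(tx_1+(1-t)x_2)-th(x_1)-(1-t)h(x_2)\in D,\qquad \forall x_1,x_2\in M,\ \forall t\in[0,1].$$

A map $G:M\to\mathbb R^n$ is *monotone* iff $\langle G(x_1)-G(x_2),x_1-x_2\rangle\ge0$ for all $x_1,x_2\in M$.

## 2 Vector Variational Inequalities and regularity conditions

Let $X\subseteq\mathbb R^n$, $g:X\to\mathbb R^m$ and $F:X\to\mathbb R^{\ell\times n}$, with rows $F_1,\dots,F_\ell$. Let $C\subseteq\mathbb R^\ell$ be a convex cone and $D\subseteq\mathbb R^m$ a closed convex cone. Put

$$K:=\{x\in X: g(x)\in D\},\qquad C_0:=C\setminus\{0\}.$$

A point $y\in K$ solves $VVI$ iff the system

$$F(y)(y-x)\in C_0,\qquad x\in K, \tag{2.1}$$

is impossible. It solves $MVVI$ iff the system

$$F(x)(y-x)\in C_0,\qquad x\in K, \tag{2.2}$$

is impossible.

When $D=\mathbb R^m_+$ and $g$ is differentiable at $y\in K$, set $I(y):=\{j: g_j(y)=0\}$ and consider the following conditions.

**Q.** $\langle\nabla g_j(y),x-y\rangle\ge0$ for all $x\in K$ and $j\in I(y)$.

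**R.** For every $i=1,\dots,\ell$ there is $z\in\mathbb R^n$ such that

$$\langle F_k(y),z\rangle<0,\quad k\ne i;\qquad \langle\nabla g_j(y),z\rangle>0,\quad j\in I(y). \tag{2.3}$$

**Remark 1.** Condition Q holds if $-g_j$ is quasiconvex for every $j\in I(y)$, as is assumed in [7]. Indeed, by the definition used there, $g_j(x)\ge g_j(y)$ then implies $\langle\nabla g_j(y),x-y\rangle\ge0$, and $g_j(x)\ge0=g_j(y)$ on $K$.

**Remark 2.** Condition R is condition R1 of [7] for the function $\phi(x):=F(x)(x-y)$, whose Jacobian at $y$ is $F(y)$, except that we do not require $z\in X$. This is the hypothesis which the proof in [7] uses. Where it is written out, as system (3.1) of that paper, the first inequalities of (2.3) are printed with the opposite sign. This is a misprint: with that sign the theorem is false (Example 1).

## 3 The relationship between the two inequalities

We begin with Minty's argument, stated for a single direction.

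**Lemma 1.** Let $F$ be continuous at $y\in K$. Suppose that $v\in\mathbb R^n$ satisfies $-F(y)v\in\operatorname{int}C_0$ and $y+tv\in K$ for all small $t>0$. Then $y$ does not solve $MVVI$.

**Proof.** Put $x_t:=y+tv$. For small $t>0$ we have $x_t\in K$ and, by continuity, $-F(x_t)v\in C_0$. Hence $F(x_t)(y-x_t)=-tF(x_t)v\in C_0$. □

**Theorem 1.** Let $F$ be continuous at $y\in K$.

1. Let $X$ be open, $C=\mathbb R^\ell_+$, $D=\mathbb R^m_+$, and let $g$ be differentiable at $y$. Assume Q and R. If $y$ solves $MVVI$, then $y$ solves $VVI$.

2. Let $C$ be open and $K$ convex. If $y$ solves $MVVI$, then $y$ solves $VVI$. The converse holds if, in addition, $C\neq\mathbb R^\ell$ and $f(x):=F(x)(y-x)$ is a $(\operatorname{cl}C)$–function on $K$.

**Proof.** *1.* Suppose that $x$ satisfies (2.1). Then $\langle F_k(y),x-y\rangle\le0$ for all $k$, with strict inequality for some index $i$. Take $z$ as in (2.3) for this $i$, and put

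$$v:=x-y+\varepsilon z,$$

with $\varepsilon>0$ so small that $\langle F_i(y),v\rangle<0$. By (2.3) and Q,

$$\langle F_k(y),v\rangle<0,\quad k=1,\dots,\ell;\qquad \langle\nabla g_j(y),v\rangle>0,\quad j\in I(y).$$

The first inequalities say that $-F(y)v\in\operatorname{int}C_0$. For small $t>0$, the point $y+tv$ lies in the open set $X$, and the second inequalities give

$$g_j(y+tv)=t\langle\nabla g_j(y),v\rangle+o(t)>0,\qquad j\in I(y).$$

The other components of $g$ remain positive by continuity, so $y+tv\in K$. By Lemma 1, $y$ does not solve $MVVI$.

*2.* If $x$ satisfies (2.1), then Lemma 1 applies to $v:=x-y$, because $C_0$ is open and $K$ is convex. This proves the first assertion.

Conversely, suppose that $x$ satisfies (2.2), and put $x_t:=y+t(x-y)$ for $0<t\le1$. Since $f$ is a $(\operatorname{cl}C)$–function and $f(y)=0$,

$$F(x_t)(y-x)-f(x)=\frac{f(x_t)-tf(x)}{t}\in\operatorname{cl}C.$$

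Letting $t\downarrow0$, we obtain

$$F(y)(y-x)\in f(x)+\operatorname{cl}C\subseteq C+\operatorname{cl}C\subseteq C.$$

For the last inclusion, given $c\in C$ and $b\in\operatorname{cl}C$, write $c+b=(c+b-b')+b'$ with $b'\in C$ so close to $b$ that $c+b-b'\in C$. Finally $C=C_0$, since an open cone containing $0$ is the whole space. Thus $x$ satisfies (2.1). □

**Remark 3.** Theorem 1 contains both parts of [7, Theorem 1], read with the sign of (2.3) and with $C\ne\mathbb R^\ell$. For the first part this follows from Remarks 1 and 2. In the second part, [7] assumes that $g$ is a $D$–function, which presupposes that its domain $X$ is convex. Then $K$ is convex, because for $x_1,x_2\in K$ and $0<t<1$

$$g(tx_1+(1-t)x_2)\in tg(x_1)+(1-t)g(x_2)+D\subseteq D.$$

Three hypotheses of [7] have been relaxed. Differentiability of $F$ at $y$ is replaced by continuity. The Slater assumption, that $g(\bar y)\in\operatorname{int}D$ for some $\bar y$, is removed. The assumption on $f$ is used in one direction only.

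The equivalence for the Pareto cone [7, Corollary 2] follows by adding the monotonicity argument of [4].

**Corollary 1.** Under the hypotheses of part 1 of Theorem 1, let every row of $F$ be monotone on $K$. Then $y$ solves $MVVI$ if and only if it solves $VVI$.

**Proof.** One implication is Theorem 1. For the other, monotonicity gives $F(y)(y-x)\ge F(x)(y-x)$ componentwise for $x\in K$, so every solution $x$ of (2.2) satisfies (2.1). □

## 4 Two examples concerning the hypotheses

We show that the two amendments mentioned in Remark 3 are required by the statement itself, whatever the method of proof. The first concerns the sign in (2.3).

**Example 1.** Let $X:=\mathbb R^2$, $C:=\mathbb R^2_+$, $D:=\mathbb R_+$, $g(x):=x_1$, $y:=0$ and

$$F(x):=\begin{pmatrix}0&1\\ 1&x_2\end{pmatrix}.$$

The vector $z:=(1,1)$ gives

$$\langle F_1(y),z\rangle=\langle F_2(y),z\rangle=\langle\nabla g(y),z\rangle=1>0.$$

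So system (3.1) of [7], as printed, is possible for $i=1,2$. The other hypotheses hold because $F$ is affine and $g$ is linear.

For $x\in K\setminus\{0\}$, the second component of $F(x)(y-x)$ is $-x_1-x_2^2<0$. Hence $y$ solves $MVVI$. However, $x:=(0,-1)\in K$ gives $F(y)(y-x)=(1,0)^T\in C_0$, so $y$ does not solve $VVI$. Condition R fails here: for $i=1$ it asks for both $z_1<0$ and $z_1>0$.

The second amendment excludes a degenerate cone, which was presumably not intended in [7].

**Example 2.** Let $X:=\mathbb R$, $C:=\mathbb R$, $D:=\mathbb R_+$, $g(x):=1$, $F(x):=x$ and $y:=0$. The cone $C$ is open and convex, every real function is a $(\operatorname{cl}C)$–function, and $g$ is a $D$–function with values in $\operatorname{int}D$. Since $F(y)=0$, the point $y$ solves $VVI$. Since $F(1)(y-1)=-1\in C_0$, it does not solve $MVVI$.
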